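\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\xhdr}[1]{\vspace{1.5mm}\noindent\textbf{#1.}}
\newcommand{\qhdr}[1]{\vspace{1.5mm}\noindent\textbf{#1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Tb}{\mathbf{T}}
\newcommand{\tb}{\mathbf{t}}
\newcommand{\len}{\mathtt{len}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Est}{\textnormal{\texttt{EstimateLength}}}

\title{A Short Proof that Pay-Per-Token Audits Detect Misreporting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output of a large language model is usually sold by the token, yet only the seller sees which tokens were generated. Velasco, Tsirtsis and Gomez-Rodriguez designed a martingale test for auditing the reported tokens. Their main theorem says that the test catches an overcharging provider in finite expected time, with either decreasing or constant weights on the evidence. In this paper, we prove each case in one paragraph. For decreasing weights, the harder case, we apply Markov's inequality to a negative power of the test process and compute one derivative. This replaces the logarithmic estimates and the concentration inequality of the original proof, and it needs no upper bound on the evidence. We also prove the false positive guarantee and every fact about the length estimator that we use. Finally, we show by example that two conditions, which the original proof uses but the printed statement omits, cannot be dropped.
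\end{abstract}

\section{Introduction}
\label{sec:intro}

A customer of a hosted large language model (LLM) receives a string and a bill for a number of tokens. The string does not determine that number. A provider whose model generated \texttt{|a|b|cd|} can report \texttt{|a|b|c|d|}, deliver the same text, and be paid for an extra token~\citep{overcharging}.

To expose such providers, \citet{audit} let an auditor compare each reported length with an estimate of the length that the model would use for the same string. The differences $E_1,E_2,\dots$ are combined into $M_n=\prod_{i\le n}(1+\lambda_iE_i)$, and the provider is flagged at the first time $\tau$ at which $M_n>1/\alpha$. Under a positivity condition, an honest provider is flagged with probability at most $\alpha$ (their Theorem~3). Their main result (their Theorem~4) concerns a provider who overcharges on average. It gives $\EE[\tau]<\infty$ when $\lambda_i=\lambda_0/i$, and an explicit bound on $\EE[\tau]$ when $\lambda_i=\lambda_0$.

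The decreasing weights take the most work. The original proof bounds $\log(1+\lambda_iE_i)$ from both sides, estimates the accumulated drift, shows that the centered increments have square-summable ranges, applies Hoeffding's inequality, and splits the resulting series in two. Here, we show that none of these steps is needed.

\xhdr{Our contributions}
We work with a negative power of $M_n$ instead of its logarithm. If the provider adds $\Ical>0$ tokens on average and $p=3/(\lambda_0\Ical)$, then
\[
P(\tau>n)\le\alpha^{-p}\,\EE[M_n^{-p}]=\alpha^{-p}\prod_{i=1}^n\Big(1-\frac3i+o\Big(\frac1i\Big)\Big)=O(n^{-2}),
\]
and summing over $n$ finishes the proof. For constant weights, the gain is smaller. We keep the original use of Wald's argument, get the drift from Jensen's inequality, and drop the appeal to the law of large numbers. We use no result of \citet{audit}, including their proposition on unbiased estimation.

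We recover their theorem with the same constants and under the conventions of its original proof, in which misreporting does not shorten outputs and the upper bound on the evidence refers to the audited provider. We relax both conventions, and we show in Section~\ref{sec:examples} that the theorem is false if either is simply omitted.

\xhdr{Further related work}
Our argument draws on three areas: token audits, the power of betting tests, and debiased Monte Carlo estimation.

On token audits, \citet{hoque} study experimentally how a martingale audit responds to inflated counts. We know of no proof of the detection theorem other than the original one.

On betting tests, Markov's inequality for a negative power is the method of \citet{chernoff}. The closest work to ours is that of \citet{forre}, who develops this method for test supermartingales. His Corollary~4.3 contains the bound $P(\tau>n)\le\alpha^{-p}\prod_{i\le n}\rho_i$, where $\rho_i$ is an assumed bound on the negative $p$-th moment of the $i$-th factor, and his Remark~4.7 notes that $\rho_i=e^{-1/i}$ gives a tail of order $1/n$. Our addition is that, for weights $\lambda_0/i$, the mean of the evidence determines these moments to first order, so that one fixed large $p$ makes the tail summable. Expected detection times for other betting rules are bounded by \citet{durand}, who sum lower tails of $\log M_n$, by \citet{waudby}, and by \citet{gauthier}. Our two stopping arguments are the textbook proofs of the results of \citet{ville} and \citet{wald}. Adding a quadratic before applying Jensen's inequality is the device behind H\"older's defect formula~\citep[Chapter~6]{steele}.

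On debiasing, the length estimator of \citet{audit} is a randomly truncated telescoping sum, in the manner of \citet{mcleish} and \citet{rhee}. We do not need the general theory of such estimators.

\section{Token Misreporting as a Sequential Test of a Mean}
\label{sec:model}

We use the model of \citet{audit}. An audit consists of independent, identically distributed rounds. In each round, the auditor draws a prompt $Q$ and the model $\Mcal$ generates a token sequence $\Tb\sim P^{\Mcal}(\cdot\mid Q)$, which spells a string $S$. The provider reports a sequence $\widetilde\Tb\sim\pi(Q,\Tb)$ that spells the same string. The vocabulary and the context window are finite, so all sequences have length at most some constant $N$. The \emph{intensity} of the reporting policy $\pi$ is
\[
\Ical(\pi)=\EE\big[\len(\widetilde\Tb)-\len(\Tb)\big].
\]
The null hypothesis $H_0$ is the faithful policy $\widetilde\Tb=\Tb$. The alternative $H_1$ consists of the policies with $\Ical(\pi)>0$. Conditions on random variables are understood almost surely.

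We call a report \emph{generable} if $P^{\Mcal}(\widetilde\Tb\mid Q)>0$. We call a policy \emph{admissible} if each of its reports is generable or at least as long as $\Tb$. The original proof treats policies that never shorten an output, and these are admissible. If the model gives every sequence positive probability, then every policy is admissible.

\section{Guarantees for the Sequential Audit}
\label{sec:test}

We first identify the mean of the evidence, and then state the guarantees of the test.\footnote{The proofs are collected in Appendix~\ref{app:proofs}.}

\subsection{Relating the Evidence to the Misreporting Intensity}

In each round, the auditor computes a \emph{baseline} $L$ from $(Q,S)$ and fresh randomness, and records the \emph{evidence}
\[
E=\len(\widetilde\Tb)-L .
\]
Since reports preserve the string, the law of $(Q,\Tb,L)$ does not depend on the policy. The baseline is \emph{unbiased} if it is integrable and $\EE[L\mid Q,S]=\EE[\len(\Tb)\mid Q,S]$.

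\citet{audit} use the following baseline, named \Est. Let $P_s$ be the law of $\Tb$ given $(Q,S)=(q,s)$. Let $\widehat P_s$ be the law of the model's output when, at each step, the tokens inconsistent with $s$ are masked and the rest are renormalized. These two laws have the same support. Draw an integer $K\ge0$ from a fixed law with $P(K=n)>0$ for all $n\ge1$, and independently draw $\widehat\Tb_1,\widehat\Tb_2,\dots$ i.i.d.\ from $\widehat P_s$. With $w_j=P^{\Mcal}(\widehat\Tb_j\mid q)/\widehat P_s(\widehat\Tb_j)$ and $R_0=0$, their Eqs.~7 and~8 set
\begin{equation}\label{eq:estimator}
R_k=\frac{\sum_{j\le k}w_j\,\len(\widehat\Tb_j)}{\sum_{j\le k}w_j},
\qquad
L=\sum_{k=1}^K\frac{R_k-R_{k-1}}{P(K\ge k)} .
\end{equation}
All of their guarantees assume a positivity condition under $H_0$. That condition already gives us what we need from this baseline.

\begin{proposition}\label{prop:estimator}
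Let $L$ be \Est. If $1+\lambda E\ge0$ under $H_0$ for some $\lambda>0$, then $L$ is unbiased and takes finitely many values.
\end{proposition}

The next proposition gives the mean of the evidence and carries bounds from the faithful provider to the audited one.

\begin{proposition}\label{prop:evidence}
If the baseline is unbiased, then $\EE[E]=\Ical(\pi)$ under every policy $\pi$. Moreover, a constant lower bound on $E$ under $H_0$, strict or not, also holds under every admissible policy. A constant upper bound under $H_0$ also holds under every policy whose reports are all generable.
\end{proposition}

\subsection{Bounding the Detection Time via Negative Moments}

Fix $\alpha\in(0,1)$ and deterministic weights $\lambda_i\ge0$. Writing $E_i$ for the evidence of round $i$, define
\[
M_0=1,\qquad M_n=\prod_{i=1}^n(1+\lambda_iE_i),\qquad \tau=\inf\{n: M_n>1/\alpha\}.
\]
The provider is flagged if $\tau<\infty$. This rarely happens to a faithful provider.

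\begin{theorem}\label{thm:validity}
If the baseline is unbiased and $1+\lambda_iE_i\ge0$ for all $i$ under $H_0$, then $P_{H_0}(\tau<\infty)\le\alpha$.
\end{theorem}

We now come to the detection theorem. We state it first for any unbiased baseline and any policy in $H_1$.

\begin{theorem}\label{thm:detection}
Let the baseline be unbiased, let $\lambda_0>0$, and let $\pi\in H_1$. All conditions and expectations below are under $\pi$.
\begin{enumerate}[label=\roman*)]
\item \textbf{Decreasing weights.} Let $\lambda_i=\lambda_0/i$. If $1+\lambda_0E\ge b$ for a constant $b>0$, then $\EE[\tau]<\infty$.
\item \textbf{Constant weights.} Let $\lambda_i=\lambda_0$. If $0<B_-\le1+\lambda_0E\le B_+<\infty$ and
\begin{equation}\label{eq:mu}
\mu:=\log\big(1+\lambda_0\Ical(\pi)\big)-\frac{\lambda_0^2\Var(E)}{2B_-^2}>0,
\end{equation}
then
\begin{equation}\label{eq:bound}
\EE[\tau]\le\frac{\log(1/\alpha)+\log B_+}{\mu}.
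\end{equation}
\end{enumerate}
In particular, $P(\tau<\infty)=1$ in both cases.
\end{theorem}

To see the idea of part~i), note that $M_n$ grows roughly like $n^{\lambda_0\Ical(\pi)}$. The exponent may be tiny, but passing to $M_n^{-p}$ multiplies it by $-p$, and we may take $p$ as large as we like at the cost of a constant factor.

The two propositions turn these statements into Theorems~3 and~4 of \citet{audit}, whose positivity conditions are placed on the faithful provider.

\begin{corollary}\label{cor:original}
Let the baseline be \Est, or any unbiased baseline with finitely many values. If $1+\lambda_iE_i\ge0$ for all $i$ under $H_0$, then $P_{H_0}(\tau<\infty)\le\alpha$. Further, let $\lambda_0>0$ and let $\pi\in H_1$ be admissible.
\begin{enumerate}[label=\roman*)]
\item If $\lambda_i=\lambda_0/i$ and $1+\lambda_0E>0$ under $H_0$, then $P(\tau<\infty)=1$ and $\EE[\tau]<\infty$ under $\pi$.
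\item Let $\lambda_i=\lambda_0$. Suppose that $1+\lambda_0E>B_->0$ under $H_0$, and that $1+\lambda_0E<B_+$ and Eq.~\ref{eq:mu} hold under $\pi$. Then $P(\tau<\infty)=1$ and Eq.~\ref{eq:bound} holds under $\pi$. If all reports are generable, it suffices to assume $1+\lambda_0E<B_+$ under $H_0$.
\end{enumerate}
\end{corollary}

\xhdr{Remark}
Part~i) of Theorem~\ref{thm:detection} allows the evidence to have infinite variance, whereas the original proof takes it to be bounded. Also, for any integer $r\ge2$, replacing the constants $3$ and $2$ in our proof by $r+1$ and $r$ gives $P(\tau>n)=O(n^{-r})$. Hence all moments of $\tau$ are finite.

\section{Examples}
\label{sec:examples}

Three small examples explain the form of the hypotheses. In each, the model always generates \texttt{|a|b|cd|}. In the first two, the baseline is \Est{} with $K\ge1$, so that $L=3$ and $E=0$ under $H_0$.

\qhdr{Can $B_+$ always be taken from the faithful provider?}
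No. Let the provider always report \texttt{|a|b|c|d|}, and take $\lambda_i=1$, $\alpha=1/2$ and $(B_-,B_+)=(1/2,3/2)$. Both bounds hold under $H_0$. Under $\pi$, we have $M_n=2^n$ and $\tau=2$, while the right side of Eq.~\ref{eq:bound} is $\log_23<2$. The printed theorem of \citet{audit} places $B_+$ under $H_0$, but their proof of part~ii) begins by assuming it under $H_1$, as we do.

\qhdr{Can admissibility be dropped from Corollary~\ref{cor:original}?}
No. Let the provider report \texttt{|ab|cd|} with probability $1/3$ and \texttt{|a|b|c|d|} otherwise, so that $\Ical(\pi)=1/3$. With $\lambda_i=1/i$, we have $M_1=0$ with probability $1/3$, and then $\tau=\infty$.

\qhdr{Is strict positivity enough for an arbitrary unbiased baseline?}
No, and this is why Theorem~\ref{thm:detection} has the constant $b$. Let $L=2$ with probability $1/2$ and let $L$ be uniform on $(3,5)$ otherwise, so that $\EE[L]=3$. Let the provider add one token with probability $1/2$, and take $\lambda_i=1/(2i)$. Then $0<1+\lambda_0E\le2$ under both $H_0$ and $\pi$. Thus $M_n\le M_1(n+1)/2$, which gives $\tau+1\ge2/(\alpha M_1)$. On an event of probability $1/4$, $M_1$ is uniform on $(0,1)$, so $\EE[\tau]=\infty$. The original proof uses such a constant $b$ implicitly, when it bounds the first logarithmic increment.

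\section{Discussion and Limitations}
\label{sec:discussion}

We comment on the reach of the guarantees and on what the shorter proof gives up.

\xhdr{Choice of baseline}
The proof of Proposition~\ref{prop:estimator} shows that the positivity condition is very restrictive for \Est. It holds only if, for almost every prompt and string, all generable tokenizations have the same length. This does not contradict the experiments of \citet{audit}, since the offending outcomes can be extremely rare. It is, however, our reason for proving Theorem~\ref{thm:detection} for general baselines, where there is no such restriction.

For instance, the auditor can use ordinary rejection sampling: draw $\widehat\Tb_j\sim\widehat P_s$, accept it with probability $w_j$, and let $L$ be the length of the first accepted draw. Here $w_j\le1$, because renormalizing only increases the probabilities of unmasked tokens. The accepted draw has law $P_s$, so $L$ is unbiased and $|E|\le N$. With $\lambda_i=\lambda_0/i$ and $\lambda_0<1/N$, Theorems~\ref{thm:validity} and~\ref{thm:detection} then apply to every model and every policy in $H_1$. This baseline needs $1/P(S=s\mid Q=q)$ draws on average, and we do not offer an efficient substitute.

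\xhdr{Adaptive providers}
The proof of part~i) also covers a provider who changes policy between rounds. Suppose that $1+\lambda_0E_i\ge b$ with $b\in(0,1]$ and that, given the past, $E_i$ has mean at least $\delta>0$ and second moment at most a constant $v$. Take $p=3/(\lambda_0\delta)$. For $x\ge b-1$, Taylor's theorem gives $(1+x)^{-p}\le1-px+\frac12p(p+1)b^{-p-2}x^2$. So the conditional mean of $(1+\lambda_0E_i/i)^{-p}$ is at most $1-3/i+c/i^2$ for a constant $c$. Conditioning round by round again gives $\EE[M_n^{-p}]=O(n^{-2})$, and hence $\EE[\tau]<\infty$.

\xhdr{Rates}
Like the original statement, part~i) is qualitative, and the constant hidden in our tail bound is large when $\lambda_0\Ical(\pi)$ is small. For bounded evidence, the original proof passes through a tail bound of order $\exp(-c\log^2n)$. This is sharper than what a fixed $p$ gives, but the theorem does not require it.

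\section{Conclusions}

The detection guarantee for pay-per-token audits rests on one fact: the mean of the evidence is the misreporting intensity. With decreasing weights, this fact and a single negative moment give a summable tail for the detection time. With constant weights, Jensen's inequality and a stopped sum give the explicit bound. A natural next step is to find a baseline that is unbiased, bounded and cheap to compute.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:estimator}}

The hypothesis gives $L\le C:=N+1/\lambda$, and this bound holds conditionally on almost every pair $(q,s)$. Fix such a pair, and suppose that the support of $P_s$ contains sequences $\tb$ and $\tb'$ of lengths $\ell<\ell'$. For any $n>m\ge1$, there is a positive probability that $K=n$, the first $m$ draws equal $\tb$, and the next $n-m$ draws equal $\tb'$. On this event, $R_0\le\dots\le R_n$ and $R_m=\ell$, so Eq.~\ref{eq:estimator} gives
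\[
C\ge L\ge\frac{R_n-\ell}{P(K\ge m)} .
\]
As $n\to\infty$ with $m$ fixed, this value of $R_n$ tends to $\ell'$. Hence $\ell'-\ell\le C\,P(K\ge m)$ for every $m$, which is impossible.

So all sequences in the support have the same length $\ell$. Then $R_k=\ell$ for all $k\ge1$, and $L=\ell\,\ind\{K\ge1\}/P(K\ge1)$ has conditional mean $\ell$. Since $\ell\in\{0,\dots,N\}$, the baseline takes finitely many values. \qed

\subsection{Proof of Proposition~\ref{prop:evidence}}

Unbiasedness gives $\EE[L]=\EE[\len(\Tb)]$, so $\EE[E]=\Ical(\pi)$. Next, $L$ and $\Tb$ are independent given $(Q,S)$. A bound on $\len(\Tb)-L$ therefore holds, almost surely, for $\len(\tb)-L$ simultaneously over the finitely many generable tokenizations $\tb$ of $S$. Thus generable reports preserve both lower and upper bounds. A report at least as long as $\Tb$ has $E\ge\len(\Tb)-L$, so it preserves lower bounds. \qed

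\subsection{Proof of Theorem~\ref{thm:validity}}

Write $\tau\wedge n=\min(\tau,n)$. Then $M_{\tau\wedge n}=1+\sum_{i\le n}\ind\{\tau\ge i\}\lambda_iM_{i-1}E_i$. The coefficient of $E_i$ lies in $[0,\lambda_i/\alpha]$ and depends only on earlier rounds, and $\EE[E_i]=0$ under $H_0$. Since $M$ is nonnegative, it follows that $1=\EE[M_{\tau\wedge n}]\ge P(\tau\le n)/\alpha$. Let $n\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:detection}}

By Proposition~\ref{prop:evidence}, the $E_i$ are i.i.d.\ with mean $\Ical=\Ical(\pi)>0$.

\subsubsection{Proof of Part i)}

We may assume $b\le1$, so that $1+tE\ge b$ for all $t\in[0,\lambda_0]$. Let $p=3/(\lambda_0\Ical)$ and, for such $t$, define
\[
\varphi(t)=\EE\big[(1+tE)^{-p}\big]\le b^{-p}.
\]
The $t$-derivative of the integrand is at most $p\,b^{-p-1}|E|$ in absolute value. By dominated convergence, the right derivative of $\varphi$ at $0$ is $-p\,\Ical=-3/\lambda_0$. Hence there is an $m\ge2$ such that $\varphi(\lambda_0/i)\le1-2/i$ for all $i>m$. If $\tau>n$, then $(\alpha M_n)^{-p}\ge1$. Markov's inequality and independence therefore give, for $n>m$,
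\[
P(\tau>n)\le\alpha^{-p}\prod_{i=1}^n\varphi(\lambda_0/i)
\le(\alpha b^m)^{-p}\prod_{i=m+1}^n\frac{i-2}{i}
=(\alpha b^m)^{-p}\,\frac{m(m-1)}{n(n-1)} .
\]
Thus $\EE[\tau]=\sum_{n\ge0}P(\tau>n)<\infty$. \qed

\subsubsection{Proof of Part ii)}

Let $X_i=1+\lambda_0E_i$. The function $\log x+x^2/(2B_-^2)$ is convex on $[B_-,\infty)$, so Jensen's inequality gives
\[
\EE[\log X_i]\ge\log\EE[X_i]-\frac{\Var(X_i)}{2B_-^2}=\mu .
\]
The event $\{\tau\ge i\}$ is independent of $X_i$. Also, $M_{\tau\wedge n}\le B_+/\alpha$ for $n\ge1$, because the process is at most $1/\alpha$ one step earlier. Therefore
\[
\mu\sum_{i=1}^nP(\tau\ge i)\le\EE\Big[\sum_{i=1}^n\ind\{\tau\ge i\}\log X_i\Big]=\EE[\log M_{\tau\wedge n}]\le\log\frac{B_+}{\alpha}.
\]
Letting $n\to\infty$ yields Eq.~\ref{eq:bound}. \qed

\subsection{Proof of Corollary~\ref{cor:original}}

If all weights vanish, then $M_n=1$ for all $n$ and the first claim is trivial. In every other case, the baseline is unbiased and takes finitely many values, by assumption or by Proposition~\ref{prop:estimator}. The first claim is then Theorem~\ref{thm:validity}. For the other two, Proposition~\ref{prop:evidence} carries the bounds assumed under $H_0$ over to $\pi$. In part~i), $1+\lambda_0E$ is thus positive and takes finitely many values, so it is at least some $b>0$. Theorem~\ref{thm:detection} now gives both parts. \qed

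\end{document}
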